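\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Max-Flows with Multi-Edge Players:\\ A Square-Root Law for Truthful Mechanisms\\ with Limited Queries and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study revenue sharing in max-flow games in which each of $n$ players owns any number of edges and may under-report their capacities. A mechanism is $\alpha$-stable if it pays every coalition, in expectation, at least an $\alpha$ fraction of its stand-alone value. Without incentive constraints, one minimum cut gives $\alpha=1$. We show that a sampled version of the consensus value is truthful and $1/\sqrt n$-stable on every network, and needs $2n$ minimum cuts. Our main result is that this is nearly optimal for mechanisms with limited access to the reports. Suppose a randomized truthful mechanism knows the network, exchanges at most $2^n$ bits with the players, and makes at most $Q$ calls to an oracle that returns the owners' shares of a minimum cut under rescaled capacities. Then its worst-case stability is $O(\sqrt{\log(nQ)/n})$. The hard networks have size exponential in $n$, and on the hard instances an unrestricted truthful mechanism is $1/4$-stable. If under-reporting may multiply a payoff by at most $\rho\in[1,n]$, the optimal stability with polynomially many calls in this model is $\sqrt{\rho/n}$, up to a factor $O(\sqrt{\log n})$.
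\end{abstract}

\section{Introduction}

Several firms pool their links to carry flow from a source to a sink, and must then divide the revenue. The division should be stable, so that no group of firms prefers to operate alone. It should also be truthful, so that no firm profits from concealing capacity. Finally, the designer should be able to find it with reasonable effort.

Stability alone is easy: pay each firm the capacity that it owns in a minimum cut \citep{KZ82}. \citet{HMYC25} observed that every stable rule rewards some under-reporting. For players who own one edge each, they gave up the core and designed a truthful mechanism based on minimal cuts. They left open whether that mechanism can be computed efficiently, and what happens when a player owns several edges.

This paper takes up multiple edges and efficiency together, and asks how much stability a truthful mechanism can retain. The multi-edge model is very general, since every nonnegative totally balanced game is a max-flow game with multi-edge players \citep{KZ82}. A player's report can then be exponentially long in the number of players. As in the theory of combinatorial auctions, we therefore measure effort by queries and communication.

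\subsection{Main results}

Call a mechanism $\alpha$-\emph{stable} if every coalition receives, in expectation, at least $\alpha$ times the flow that it can carry alone. Call it $\rho$-DSIC if under-reporting multiplies a player's expected payoff by at most $\rho$, so that $\rho=1$ is truthfulness. The designer knows the network and the owners. She learns about capacities by communicating with the players and by calling a \emph{min-cut oracle}. The oracle rescales the reported capacities as she wishes and tells her how much of a minimum cut each player owns.

We first analyze the average of the Shapley value and equal surplus division, known as the consensus value. Each of the two ingredients has worst-case stability $n^{-1+o(1)}$ or less (Examples~\ref{ex:eq} and~\ref{ex:sh}). Their average is truthful and $1/\sqrt n$-stable, and can be sampled with $2n$ oracle calls (Theorem~\ref{thm:con}). A variant is $\rho$-DSIC and $\frac16\sqrt{\rho/n}$-stable for any $1\le\rho\le n$ (Theorem~\ref{thm:rho}).

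Our main result, Theorem~\ref{thm:main}, is a nearly matching impossibility. For large $n$, there is a series-parallel network on which every randomized $\rho$-DSIC mechanism with at most $Q$ oracle calls and $2^n$ bits of communication has
\[
\alpha\le 42\sqrt{\rho\ln(nQ)/n}.
\]
In particular, a truthful mechanism cannot improve $n^{-1/2}$ by a polynomial factor without exponential effort (Corollary~\ref{cor:exp}).

The theorem also separates the three requirements. On the hard instances, one oracle call finds an exact core allocation, and a truthful mechanism with unrestricted access is $1/4$-stable. Thus any two of truthfulness, constant stability and low effort can be achieved there, but all three cannot. Table~\ref{tab} compares the mechanisms.

\begin{table}[h]
\centering
\caption{Worst-case stability with $n$ multi-edge players}
\label{tab}
\begin{tabular}{lccc}
\toprule
Mechanism & Truthful & Oracle calls & Stability\\
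\midrule
Minimum cut & no & $1$ & $1$\\
Equal surplus division & yes & $n+1$ & $\le 2/n$\\
Shapley value (sampled) & yes & $n$ & $\le n^{-1+o(1)}$\\
Consensus (sampled) & yes & $2n$ & $\ge 1/\sqrt n$\\
Any, with at most $2^n$ bits & yes & $Q$ & $\le 42\sqrt{\ln(nQ)/n}$\\
\bottomrule
\end{tabular}
\end{table}

The hard networks have $2^{O(n\log n)}$ edges, and the bound concerns effort as a function of $n$. We do not determine the best stability of a truthful mechanism that reads all reports in full.

\subsection{Literature review}

The conflict between the core and monotonicity goes back to \citet{Y85}, and manipulation by withholding endowments to \citet{P79}. The closest work is that of \citet{HMYC25}, whose model and incentive notions we extend. \citet{PR26} prove a related impossibility for exact core selection in a cost-sharing problem. These results rule out the exact core and do not quantify the loss. \citet{AE08} allow players to own capacity on several edges, without the truthfulness requirement. Recent work on flow games treats the least core, the nucleolus and convexity when capacities are known \citep{LXF26,XZF26}.

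The consensus value is due to \citet{JBR07}. Our analysis of it is elementary. It treats small and large coalitions separately, in the spirit of the $\sqrt n$ bound on the cost of stability of superadditive games \citep{B18}. The parameter $\rho$ is the incentive ratio of \citet{CDZ11}.

Gaps between efficient algorithms and efficient truthful mechanisms are known for welfare maximization, both with value queries \citep{PSS08,D11,DV11} and with communication \citep{AKSW20,RTWZ24}. We know of no earlier gap of this kind for core stability. \citet{BSV17} show that the core is hard to approximate from samples. That obstacle is absent here, since our oracle returns a core allocation.

Our proof borrows three ideas. Averaging over symmetric instances is used by \citet{IMM08} to limit cross-monotonic cost sharing. Hiding a set from an oracle is standard in submodular optimization \citep{SF11}. Reductions from set disjointness are standard in the communication complexity of markets \citep{NS06}. The new ingredient is a network in which hidden coalitions affect the stability constraints but are almost invisible to minimum cuts.

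\section{Preliminaries}

\subsection{Model}

\paragraph{Max-flow game.}
Let $G=(V,E)$ be an acyclic directed multigraph with source $s$ and sink $t$. The edges are partitioned into sets $E_i$, one for each player $i\in N=\{1,\dots,n\}$. The graph and the partition are public. For capacities $c\in\R_+^E$ and $S\subseteq N$, let $v(S)$ be the maximum flow that uses only edges of players in $S$. We write
\[
F(c)=v(N),\qquad v_i=v(\{i\}),\qquad u(S)=v(S)-\sum_{i\in S}v_i,
\]
and $x(S)=\sum_{i\in S}x_i$ for $x\in\R^N$. Flows on disjoint edge sets can be added, so $v$ is superadditive. Hence every marginal contribution of player $i$ is at least $v_i$, and the surplus $u$ is nonnegative and nondecreasing.

\paragraph{Mechanism design.}
Player $i$ privately knows the capacities $c_i\in\R_+^{E_i}$ of her edges and may report any $\hat c_i$ with $0\le\hat c_i\le c_i$. A mechanism maps the reports $\hat c$ to a possibly random vector $\phi(\hat c)\in\R_+^N$ whose entries sum to $F(\hat c)$. We consider the following properties.

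\begin{itemize}
\item[-] \textbf{$\rho$-DSIC:} $\E\phi_i(\hat c_i,c_{-i})\le\rho\,\E\phi_i(c)$ for all $c$, $i$ and $\hat c_i\le c_i$. We write DSIC, or truthful, when $\rho=1$. A mechanism is \emph{universally} DSIC if it is DSIC for every outcome of its random choices.
\item[-] \textbf{Strong individual rationality (SIR):} in the reported game, player $i$ always receives at least $v_i$. Her payoff is positive if she has a positive marginal contribution to some coalition.
\item[-] \textbf{$\alpha$-stability:} $\E\phi(c)(S)\ge\alpha\,v(S)$ for all $c$ and all $S\subseteq N$.
\end{itemize}

A \emph{domain} is a set of capacity vectors that is closed under lowering coordinates. The definitions extend to mechanisms on a domain by restricting $c$ to it.

\paragraph{Access to the reports.}
We identify a cut with the set of edges leaving its source side. Among all minimum cuts, exactly one has the smallest source side. An \emph{oracle call} specifies multipliers $\lambda\in\R_+^E$. The oracle takes this minimum cut $M$ for the capacities $(\lambda_e\hat c_e)_{e\in E}$ and returns the $n$ numbers
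\[
\sum_{e\in M\cap E_i}\lambda_e\hat c_e,\qquad i\in N.
\]

A mechanism \emph{uses $Q$ calls and $b$ bits} if it is computed by a protocol of the following kind. The designer and the players write at most $b$ bits on a shared board, and the designer makes at most $Q$ adaptive oracle calls. She then announces the payoffs. Oracle answers and random bits are visible to everyone, and neither they nor the multipliers count toward $b$. A player's messages may depend arbitrarily on her own report and on everything visible. Computation is unlimited.

\subsection{Core-selection mechanisms}

For $R\subseteq N$, let $z^R$ be the oracle's answer when $\lambda$ is the indicator of the edges owned by $R$. It vanishes outside $R$ and sums to $v(R)$. Any flow of a coalition $S\subseteq R$ must cross the cut on edges of $S$. Therefore
\begin{equation}\label{eq:core}
z^R(S)\ge v(S)\qquad(S\subseteq R).
\end{equation}
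Applying this to $S=R\setminus\{i\}$ gives
\begin{equation}\label{eq:marg}
z^R_i\le v(R)-v(R\setminus\{i\})\qquad(i\in R).
\end{equation}

So the mechanism that pays $z^N$ is $1$-stable and uses one call. It is not truthful: in Example~1 of \citet{HMYC25}, any core-selection mechanism lets some player turn a zero payoff into a positive one by under-reporting.

\section{The Consensus Mechanism}

\subsection{Definition}

For an order $\sigma$ of the players, let $P_i$ be the set of predecessors of $i$. In the reported game, put
\[
M^\sigma_i=v(P_i\cup\{i\})-v(P_i),\qquad D_i=v_i+\frac{u(N)}n .
\]
The vector $D$ is equal surplus division. For uniformly random $\sigma$, the mean of $M^\sigma$ is the Shapley value $Sh$.

\begin{definition}[Consensus mechanism]
Draw $\sigma$ uniformly at random and pay $\frac12(M^\sigma+D)$.
\end{definition}

The expected payoff is the consensus value of \citet{JBR07}. Both ingredients are needed, even when each player owns a single edge of unit capacity.

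\begin{example}[Equal surplus division alone]\label{ex:eq}
Put one edge in series with $n-1$ parallel edges. A path has value $1$ and receives $2/n$.
\end{example}

\begin{example}[Shapley value alone]\label{ex:sh}
Let $m=2^L$. Put an edge $e$ in series with $L+1$ parallel paths, of which $L$ have $m$ edges and one has $Lm$ edges. Let $S$ consist of $e$ and the long path, so that $v(S)=1$.

Delete the edges at independent exponential times of rate $1$. Then $Sh(S)$ is the probability that the deletion which stops the flow belongs to $S$. For this to happen, either the long path outlives all short paths, or $e$ is deleted before the last short path dies. The first event has probability $\prod_{j=1}^L j/(j+L)\le2^{-L}$. The probability of the second is at most the expected time of that last death, which is $\frac1m\sum_{j=1}^L\frac1j$. Since $n=2Lm+1$, we get $Sh(S)=O(\log n\log\log n/n)$.
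\end{example}

\subsection{Main properties}

\begin{theorem}\label{thm:con}
On every network, the consensus mechanism is universally DSIC, SIR and $1/\sqrt n$-stable. It uses at most $2n$ calls and no communication.
\end{theorem}

\begin{proof}
The mechanism needs only the values of the singletons and of the initial segments of $\sigma$. Both $M^\sigma$ and $D$ sum to $v(N)$.

\textbf{DSIC:} The report of $i$ does not affect coalitions without $i$, and the value of every other coalition is nondecreasing in it. So both $M_i^\sigma$ and
\[
D_i=\Big(1-\frac1n\Big)v_i+\frac1n\Big(v(N)-\sum_{j\ne i}v_j\Big)
\]
are nondecreasing in that report.

\textbf{SIR:} We have $M_i^\sigma\ge v_i$ and $D_i\ge v_i$. If $v_i=0$ and $i$ has a positive marginal contribution to some coalition, then $u(N)>0$, so $D_i>0$.

\textbf{Stability:} Fix a nonempty $S$, and let $R$ be the shortest initial segment of $\sigma$ that contains $S$. Given the set $R$, its last player $i$ is uniformly distributed on $S$, and $M_i^\sigma=v(R)-v(R\setminus\{i\})$. By \eqref{eq:marg} and \eqref{eq:core}, the conditional expectation of $M^\sigma_i-v_i$ is at least
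\[
\frac1{|S|}\sum_{j\in S}(z^R_j-v_j)\ge\frac{u(S)}{|S|}.
\]
Every other member $j$ of $S$ has $M_j^\sigma\ge v_j$. Using $u(N)\ge u(S)\ge0$, the expected payoff of $S$ is at least
\[
\sum_{j\in S}v_j+\frac{u(S)}2\Big(\frac1{|S|}+\frac{|S|}n\Big)
\ge\sum_{j\in S}v_j+\frac{u(S)}{\sqrt n}\ge\frac{v(S)}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{remark}
The guarantee can be made to hold for the realized payoffs. In one run, the payoff of $i$ in excess of $v_i$ lies in $[0,u(N)]$ and has mean at least $u(N)/(2n)$. Average $\lceil4n\varepsilon^{-2}\ln(n/\eta)\rceil$ independent runs, where $\varepsilon,\eta\in(0,1)$. By the Chernoff bound, with probability at least $1-\eta$ every player receives at least $1-\varepsilon$ times her expected payoff. All coalitions then receive at least $(1-\varepsilon)v(S)/\sqrt n$. The averaged mechanism is still universally DSIC.
\end{remark}

\subsection{More discussions on truthfulness}

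Relaxing truthfulness lets us pay part of the revenue according to the minimum cut of a random subnetwork.

\begin{theorem}\label{thm:rho}
For every $1\le\rho\le n$ and every network, there is a mechanism that is $\rho$-DSIC, SIR and $\frac16\sqrt{\rho/n}$-stable. It uses at most $2n$ calls and no communication.
\end{theorem}

\begin{proof}
For $\rho<2$, use Theorem~\ref{thm:con}. Otherwise let $r=\lceil n/(\rho-1)\rceil$, so that $r\le n$, $n/r\le\rho-1$ and $r\le4n/\rho$. Draw $\sigma$ and $J\in\{0,\dots,r-1\}$ uniformly and independently. Let $R_j$ denote the first $n-j$ players of $\sigma$. Set
\[
C_i=\begin{cases}z_i^{R_J}& \text{if } i\in R_J,\\ M_i^\sigma&\text{otherwise,}\end{cases}
\]
and pay $\frac13(C+M^\sigma+D)$. The vector $C$ sums to $v(N)$ and satisfies $C_i\ge v_i$. The calls needed are the same as in Theorem~\ref{thm:con}, and SIR follows as before.

\textbf{$\rho$-DSIC:} Write $\E C_i=p_i+q_i$, where $p_i=\E z_i^{R_J}$. The term $q_i$ is the expectation of $M_i^\sigma$ on the event $i\notin R_J$, so it is nondecreasing in the report of $i$. Given $R_j\ni i$, player $i$ is last in $R_j$ with probability $1/(n-j)$. Hence \eqref{eq:marg} gives
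\[
\E z_i^{R_j}\le n\,\E\big[M_i^\sigma\,\mathbf 1\{i\text{ is in position }n-j\}\big].
\]
Averaging over $j$ yields $p_i\le(n/r)Sh_i\le(\rho-1)Sh_i$. After any under-report, the expected payoff of $i$ is therefore at most $\frac13(\rho\,Sh_i+q_i+D_i)$, where all terms are evaluated at the true capacities. This is at most $\rho$ times her truthful payoff.

\textbf{Stability:} Let $|S|=d\ge1$. For $j\le n/(2d)$, a union bound gives $\Pr[S\subseteq R_j]\ge\frac12$. At least $\min\{r,n/(2d)\}$ values of $J$ satisfy this condition. By \eqref{eq:core},
\[
\E C(S)\ge v(S)\min\Big\{\frac12,\frac n{4rd}\Big\}\ge v(S)\min\Big\{\frac12,\frac\rho{16d}\Big\}.
\]
Also $D(S)\ge(d/n)v(S)$. The claim follows from $\frac\rho{16d}+\frac dn\ge\frac12\sqrt{\rho/n}$ and $\rho\le n$.
\end{proof}

\section{The Square-Root Barrier}

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $Q\ge1$ be integers, let $\rho\ge1$, and suppose that
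\[
\alpha_0:=42\sqrt{\rho\ln(nQ)/n}<1 .
\]
Then there are a series-parallel network with $n$ players and $2^{O(n\log n)}$ edges, and a domain $\mathcal D$, such that:
\begin{enumerate}
\item[(i)] some mechanism on $\mathcal D$ is $1$-stable and uses one call;
\item[(ii)] some deterministic mechanism on $\mathcal D$ is DSIC and $1/4$-stable;
\item[(iii)] no $\rho$-DSIC mechanism on $\mathcal D$ that uses $Q$ calls and $2^n$ bits is $\alpha_0$-stable.
\end{enumerate}
\end{theorem}

Part (iii) also applies to mechanisms defined on all capacity vectors, since they restrict to $\mathcal D$.

The idea is as follows. In our network any $k$ of the main players own a cut. The $k$ players with low capacities form the bottleneck, but a truthful mechanism cannot pay them much, because anyone else could have joined them by under-reporting. A hidden switch changes the picture. When it is on, the bottleneck is shared by many otherwise disjoint coalitions of high value, and stability forces the mechanism to pay it. The switch affects very few cuts, so neither the oracle nor the players can reveal its state cheaply.

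\subsection{The network}

Put
\[
\Lambda=\ln(nQ),\qquad L=\Big\lfloor\tfrac16\sqrt{n/(\rho\Lambda)}\Big\rfloor,\qquad k=2\lceil4L\Lambda\rceil,\qquad h=n-2L .
\]
Since $\sqrt{n/(\rho\Lambda)}=42/\alpha_0>42$, we have $L\ge7$ and $L>6/\alpha_0$. Moreover $8L\Lambda\le k\le9L\Lambda$ and $L\Lambda\le n/(36\rho L)$. In particular $2L+k\le11L\Lambda\le n/2$. We record the consequences that we need:
\begin{equation}\label{eq:par}
\alpha_0>\frac6L,\qquad h-k\ge\frac n2\ge k,\qquad\frac{4\rho k}n\le\frac1L,\qquad QLe^{-k/(2L)}\le n^{-3},\qquad Q\le2^n .
\end{equation}

\paragraph{Players and stages.}
There is a set $H$ of $h$ \emph{regular} players, and there are $2L$ \emph{switch} players $a_1,\dots,a_L,b_1,\dots,b_L$. For every $k$-subset $K\subseteq H$, the network has a \emph{stage} $K$. It consists of two endpoints joined by $k$ parallel \emph{regular edges}, one owned by each member of $K$. The stages are connected in series from $s$ to $t$, in any fixed order.

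\paragraph{Switches and bypasses.}
A \emph{switch} is a pair $(X,\pi)$, where $X$ is a $k$-subset of $H$ and $\pi:H\setminus X\to\{1,\dots,L\}$ is a labeling. For each $X$ there are $W=L^{h-k}$ labelings. For every switch $(X,\pi)$, label $\ell$ and stage $K$ with
\begin{equation}\label{eq:byp}
|K\cap X|<k/2\qquad\text{and}\qquad K\cap\pi^{-1}(\ell)=\emptyset,
\end{equation}
we add a new two-edge path between the endpoints of stage $K$. Its first edge belongs to $a_\ell$ and its second to $b_\ell$. We call this path a \emph{bypass} of the switch. The resulting network is series-parallel and has $2^{O(n\log n)}$ edges. The maximum flow of any coalition is the minimum, over the stages, of the flow that it can carry across the stage.

\paragraph{Capacities.}
A bypass is \emph{working} if both of its edges have positive capacity. A switch is \emph{on} if one of its bypasses is working. Let $\mathcal D$ be the set of all capacity vectors under which at most one switch is on. This set is closed under lowering coordinates.

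For $Y\subseteq H$ and sets $A,B$ of switches, define $c(Y;A,B)$ as follows.
\begin{itemize}
\item[-] All edges of a regular player have capacity $1$ if she is in $Y$, and capacity $k$ otherwise.
\item[-] The first edge of a bypass has capacity $k$ if its switch is in $A$, and $0$ otherwise.
\item[-] The second edge of a bypass has capacity $k$ if its switch is in $B$, and $0$ otherwise.
\end{itemize}
Only switches in $A\cap B$ can be on, so $c(Y;A,B)\in\mathcal D$ whenever $|A\cap B|\le1$.

\subsection{Three lemmas}

The first two lemmas show that truthfulness and stability pull the bottleneck's payoff in opposite directions.

\begin{lemma}\label{lem:off}
Let $\phi$ be $\rho$-DSIC on $\mathcal D$ and let $A\cap B=\emptyset$. Then $F(c(X;A,B))=k$ for every $k$-subset $X\subseteq H$. If $X$ is uniformly random, the expected payoff of $X$ at $c(X;A,B)$ is at most $k/L$.
\end{lemma}

\begin{proof}
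Write $c^Y=c(Y;A,B)$. No bypass is working. For $|X|=k$, stage $X$ has capacity $k$ under $c^X$ and no stage has less, so $F(c^X)=k$. For $|Y|=k-1$, any stage containing $Y$ has capacity $2k-1$ under $c^Y$, so $F(c^Y)\le2k-1$.

A player $i\in X$ can turn $c^{X\setminus\{i\}}$ into $c^X$ by under-reporting. Therefore
\[
\sum_{|X|=k}\sum_{i\in X}\E\phi_i(c^X)
\le\rho\sum_{|Y|=k-1}\sum_{i\in H\setminus Y}\E\phi_i(c^Y)
\le\rho\binom h{k-1}(2k-1).
\]
Dividing by $\binom hk$ and using \eqref{eq:par}, the expected payoff of $X$ is at most
\[
\frac{\rho k(2k-1)}{h-k+1}\le k\cdot\frac{4\rho k}n\le\frac kL.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:on}
Let $\phi$ be $\alpha_0$-stable on $\mathcal D$ and let $A\cap B=\{(X,\pi)\}$. Then $F(c(X;A,B))=k$, and the expected payoff of $X$ at $c(X;A,B)$ is at least $2k/L$.
\end{lemma}

\begin{proof}
By \eqref{eq:byp}, stage $X$ has no working bypass. Its capacity is $k$ and no stage has less, so the maximum flow is $k$.

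For each label $\ell$, consider the coalition $S_\ell=X\cup\pi^{-1}(\ell)\cup\{a_\ell,b_\ell\}$ and a stage $K$. If $|K\cap X|\ge k/2$, the players in $X$ carry at least $k/2$ across it. If $K$ meets $\pi^{-1}(\ell)$, then $S_\ell$ owns a regular edge of capacity $k$ there. Otherwise \eqref{eq:byp} holds, and $a_\ell,b_\ell$ own a bypass of capacity $k$. Hence $v(S_\ell)\ge k/2$.

The sets $S_\ell\setminus X$ are pairwise disjoint. Writing $x$ for the expected payoff vector, we obtain
\[
L\alpha_0\frac k2\le\sum_{\ell=1}^Lx(S_\ell)\le L\,x(X)+k .
\]
Thus $x(X)\ge k(\alpha_0/2-1/L)\ge2k/L$ by \eqref{eq:par}.
\end{proof}

The third lemma shows that each oracle call depends on only a tiny fraction of the switches. Fix $X$ and multipliers $\lambda$. The \emph{regular weight} of a stage is the total rescaled capacity of its regular edges under $c(X;A,B)$. It does not depend on $A$ or $B$. Let $K^*$ be the first stage of minimum regular weight. The \emph{default answer} assigns to each member of $K^*$ the rescaled capacity of her edge in that stage, and $0$ to everyone else. Let $\Pi(X,\lambda)$ be the set of labelings $\pi$ such that $(X,\pi)$ has a bypass at stage $K^*$.

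\begin{lemma}\label{lem:oracle}
We have $|\Pi(X,\lambda)|\le W/(Qn^3)$. If stage $K^*$ has no working bypass under $c(X;A,B)$, then the oracle gives the default answer to $\lambda$.
\end{lemma}

\begin{proof}
If $|K^*\cap X|\ge k/2$, the set $\Pi(X,\lambda)$ is empty. Otherwise $|K^*\setminus X|>k/2$, and every labeling in $\Pi(X,\lambda)$ omits some label on $K^*\setminus X$. The fraction of such labelings is at most $L(1-1/L)^{k/2}\le Le^{-k/(2L)}$. Now apply \eqref{eq:par}.

For the second claim, let $\mu$ be the regular weight of $K^*$. Under the rescaled capacities, stage $K^*$ carries exactly $\mu$, every earlier stage carries more, and every later stage carries at least $\mu$. So the minimum cut has capacity $\mu$, and the source side of every minimum cut contains the initial endpoint of $K^*$. Some minimum cut separates the endpoints of $K^*$, so the one with the smallest source side does too. That cut contains all regular edges of $K^*$. They already contribute $\mu$, so its other edges contribute $0$.
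\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use one external result, the lower bound for unique set disjointness \citep{KS92,R92}.

\begin{fact}
There is a constant $\gamma>0$ such that the following holds for all sufficiently large $w$. Alice holds $U\subseteq\{1,\dots,w\}$ and Bob holds $U'\subseteq\{1,\dots,w\}$, with the promise $|U\cap U'|\le1$. Any public-coin protocol that decides whether $U\cap U'=\emptyset$, with error probability at most $1/3$ on every such input, exchanges at least $\gamma w$ bits in the worst case.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (i)} is the mechanism $z^N$.

\textbf{Part (ii).} If no switch is on, divide $F(\hat c)$ equally among $H$. If $(X,\pi)$ is on, divide half of $F(\hat c)$ equally among $H$ and the other half equally among $X$. Switch players always receive $0$. A regular player cannot affect which switch is on, and under-reporting cannot raise $F$. So the mechanism is DSIC.

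Let $v(S)>0$. If $|S\cap H|\ge h/2$, then $S$ receives at least $F/4$. Suppose instead that $|S\cap H|<h/2$. By \eqref{eq:par} we have $h\ge2k$, so $|H\setminus S|\ge k$. The coalition must cross every stage $K\subseteq H\setminus S$ on a bypass, so some switch $(X,\pi)$ is on. If $|S\cap X|\le k/2$, we can choose such a stage with $|K\cap X|\ge k/2$. By \eqref{eq:byp} it has no working bypass, which contradicts $v(S)>0$. Hence $|S\cap X|>k/2$, and again $S$ receives at least $F/4\ge v(S)/4$.

\textbf{Part (iii).} Suppose that $\phi$ is $\rho$-DSIC and $\alpha_0$-stable on $\mathcal D$, and uses $Q$ calls and $2^n$ bits. We build a protocol for unique disjointness with $w=\lfloor W/3\rfloor$.

\emph{Step 1: building the capacities.} Alice pads $U$ to size exactly $w$ with elements of $\{w+1,\dots,2w\}$. Bob pads $U'$ to size exactly $w$ with elements of $\{2w+1,\dots,3w\}$. The intersection is unchanged. With public coins they make the following independent choices:
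\begin{itemize}
\item[-] a uniformly random $k$-subset $X\subseteq H$;
\item[-] a uniformly random bijection from $\{1,\dots,W\}$ to the labelings of $H\setminus X$;
\item[-] for each $k$-subset $X'\ne X$, a uniformly random ordered pair $(A_{X'},B_{X'})$ of disjoint $w$-element sets of labelings of $H\setminus X'$.
\end{itemize}
Let $A_X$ and $B_X$ be the images of the two padded sets under the bijection. Let $A$ consist of all switches $(X',\pi)$ with $\pi\in A_{X'}$, including the case $X'=X$, and define $B$ in the same way. Alice knows $A$, Bob knows $B$, and $|A\cap B|=|U\cap U'|$.

\emph{Step 2: running the mechanism.} They simulate $\phi$ at $c(X;A,B)$. Alice sends the messages of $a_1,\dots,a_L$, and Bob those of $b_1,\dots,b_L$. Both can compute the actions of the designer and of the regular players.

When the designer makes a call $\lambda$, both compute $\Pi(X,\lambda)$. Alice sends one bit for each labeling in this set, saying whether it lies in $A_X$. Bob replies with one bit, saying whether one of these labelings lies in $A_X\cap B_X$. If so, they stop and \emph{accept}. If not, stage $K^*$ has no working bypass, because switches with first component different from $X$ are never on. By Lemma~\ref{lem:oracle}, they can continue with the default answer, which is the true one.

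If the simulation reaches the end, with payoff vector $x$, they accept with probability $x(X)/k$. This lies in $[0,1]$ because $F(c(X;A,B))=k$. By Lemma~\ref{lem:oracle} and \eqref{eq:par}, the number of bits exchanged is at most
\[
2^n+Q\Big(\frac W{Qn^3}+1\Big)\le2^{n+1}+\frac W{n^3}.
\]

\emph{Step 3: the acceptance probability.} Suppose that $U\cap U'=\emptyset$. Then the simulation never stops early. Given $X$, the pair $(A_X,B_X)$ is a uniformly random ordered pair of disjoint $w$-element sets, independent of the other pairs. So the distribution of $(A,B)$ is the same for every $X$. In other words, $X$ is independent of $(A,B)$. Conditioning on $(A,B)$ and applying Lemma~\ref{lem:off}, the acceptance probability is at most $1/L$.

Suppose that $|U\cap U'|=1$. Then $A\cap B=\{(X,\pi)\}$ for some $\pi$. The simulation agrees with a true run of $\phi$ until it ends or accepts early. So the acceptance probability is at least $1/k$ times the expected payoff of $X$ in a true run. By Lemma~\ref{lem:on}, this is at least $2/L$.

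\emph{Step 4: amplification.} Repeat Steps 1 and 2 independently $3L^2$ times. Declare that the sets intersect if the fraction of acceptances exceeds $3/(2L)$. This fraction has variance at most $1/(12L^2)$, and an error requires a deviation of at least $1/(2L)$ from its mean. By Chebyshev's inequality, the error probability is at most $1/3$.

Since $L\le n$, the whole protocol exchanges at most $6n^22^n+3W/n$ bits. On the other hand, $W=L^{h-k}\ge7^{n/2}$ and $\sqrt7>2$. So for all $n$ beyond an absolute constant, the protocol exchanges fewer than $\gamma\lfloor W/3\rfloor$ bits. This contradicts the Fact.
\end{proof}

\subsection{More discussions on the barrier}

\begin{corollary}\label{cor:exp}
Fix $\varepsilon\in(0,1/2)$ and let $n$ be large. There is an $n$-player network on which every DSIC and $n^{-1/2+\varepsilon}$-stable mechanism needs more than $2^n$ bits or $\exp(\Omega(n^{2\varepsilon}))$ calls.
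\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\rho=1$ and $Q=\lfloor\exp(n^{2\varepsilon}/2000)/n\rfloor$. Since $42^2<2000$, we have $\alpha_0<n^{-1/2+\varepsilon}$.
\end{proof}

\begin{corollary}
Fix $d\ge2$ and let $1\le\rho\le n$. Among $\rho$-DSIC mechanisms that use $n^d$ calls and $2^n$ bits, the best stability that can be guaranteed on all $n$-player networks is at least $\frac16\sqrt{\rho/n}$ and at most $O(\sqrt{d\rho\log n/n})$. In particular, constant stability requires $\rho=\Omega(n/\log n)$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:rho} and~\ref{thm:main}. When $\alpha_0\ge1$, the upper bound is trivial.
\end{proof}

\begin{remark}
The proof of part (iii) uses very little truthfulness. It considers only deviations in which a regular player lowers all her capacities from $k$ to $1$, and only their effect in expectation. It also places no restriction on the form of the mechanism, such as symmetry, additivity or continuity.

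It does use the form of the oracle. The oracle reports each owner's share of the cut, without listing the edges, and it cannot turn a zero capacity into a positive one.
\end{remark}

\section{Conclusion}

With multi-edge players, exact stability costs one minimum cut, and truthfulness with stability $1/\sqrt n$ costs $2n$ minimum cuts. In our access model, any polynomial improvement on the latter costs exponentially many calls or bits. On the hard instances this loss is caused by limited access, since constant stability is compatible with truthfulness there.

Three questions remain. The first is the factor $\sqrt{\log n}$ between our bounds for polynomially many calls. The second is the best stability of truthful mechanisms with unrestricted access, for which we prove only the guarantee $1/\sqrt n$ on general networks. The third is whether a similar barrier holds for polynomial-time mechanisms on networks of polynomial size.

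We have also not required the split-proofness, merge-proofness and cross monotonicity of \citet{HMYC25}. Appendix~\ref{app} shows that cross monotonicity alone already forces a square-root loss, with no limit on access.

\appendix
\section{More Discussions on Cross Monotonicity}\label{app}

Call a mechanism \emph{cross monotone} if, whenever the capacity of one edge rises and the maximum flow rises by the same amount, no other player's expected payoff falls. \citet[Theorem 2]{HMYC25} prove this property for their minimal-cut mechanism. The next bound shows that no such mechanism beats the worst-case guarantee of the consensus mechanism by more than a factor of two when $n$ is a square.

\begin{proposition}
Let $n=q^2$ with $q\ge2$. There is a network with $n$ single-edge players on which every cross monotone and $\alpha$-stable mechanism has $\alpha\le2/\sqrt n$.
\end{proposition}

\begin{proof}
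Connect $q$ stages in series, each consisting of $q$ parallel edges of unit capacity. The maximum flow is $q$, so some edge $e$ has expected payoff at most $1/q$.

Lower the other edges of its stage to $\varepsilon\in(0,1)$, one at a time. Each step lowers the maximum flow by the same amount as the capacity. By cross monotonicity, the final expected payoff $x_e$ is still at most $1/q$. The final maximum flow is $F=1+(q-1)\varepsilon$.

There are $q$ paths of value $1$ that contain $e$ and are otherwise edge-disjoint. Summing their stability constraints gives $q\alpha\le qx_e+F\le2+(q-1)\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\end{document}
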